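# WHICH INTERVENTION LOSSES CERTIFY FACTOR SEPARATION: CURVATURE, TYPE, AND FRACTIONAL COVERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

For squared Euclidean loss, upper bounds on overlapping intervention energies certify factor leakage through a fractional-cover linear program. The known proof uses an orthogonal variance decomposition, which is unavailable for outputs in hyperbolic space, a tree, or a general normed space. We determine which output geometries retain the certificate. Among complete metric spaces, it holds for squared distance with constant one if and only if the space is Hadamard. Among Banach spaces, it holds for the $p$-th power of the norm, $1<p\le2$, with a constant independent of the factors and masks if and only if the space has Rademacher type $p$.

The first result comes from a sharp nonlinear Poincaré inequality. This inequality also shows that a finite reversible Markov chain with coarse Ricci curvature $\kappa$ has spectral gap at least $\kappa$ with respect to every Hadamard space. The second result extends the solution of Enflo's problem from disjoint blocks to arbitrary fractional covers, by percolating the masks on an expander. For unrestricted metric losses, the exact envelope is instead an integral cover, which can be logarithmically larger.

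## 1 INTRODUCTION

An intervention loss compares two outputs of an encoder, so it depends on a choice of distance. Hierarchies are often represented in hyperbolic space, covariances in the cone of positive definite matrices, and distributions in Wasserstein space. Even vector outputs may be compared in $\ell_r$ or Schatten norms. In each case, one wants to conclude from small measured losses that the output is close to a function of its allowed factors.

Anonymous (2027) settles this question for real outputs and squared error. Under a product reference law, the largest leakage compatible with separate bounds on the action energies is the value of a fractional-cover linear program (LP). The proof decomposes the output into orthogonal interactions and reassigns their variances. We ask whether the conclusion depends on this orthogonality, and which property of a loss makes the certificate valid.

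The triangle inequality gives a baseline. One can select actions that cover the forbidden factors and apply them in succession. This yields an integral cover, and we show that nothing better holds for a general metric. The fractional certificate asserts much more. It bounds the leakage by a constant multiple of a single action's loss even in designs where unboundedly many actions are needed to touch every factor.

Our main result is a classification in two parts.

- **Exact certificates.** For squared distance, the LP is valid without any additional constant precisely in spaces of global nonpositive curvature (Theorem 2).
- **Dimension-free certificates.** For the $p$-th power of a norm, $1<p\le2$, the LP is valid up to a constant precisely in spaces of type $p$ (Theorem 4).

Neither proof decomposes the encoder. In the first, a nearly extremal encoder is moved to a tangent cone, where it becomes an approximate eigenfunction of barycentric averaging. This argument also covers dependent factors (Theorem 3). In the second, random masks define a map from a bounded-degree expander into the factor space, and one expander family then controls every intervention design (Theorem 5).

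## 2 Related work

The LP, its additive extremizer, and its validation procedure are due to Anonymous (2027). The underlying scalar inequality is the block form of the Efron–Stein inequality (Efron & Stein, 1981; Caputo & Parisi, 2021). For disjoint masks, the metric counterpart is Enflo type. Hadamard spaces have Enflo type 2 with constant one, and Ivanisvili et al. (2020) proved that Enflo type and Rademacher type coincide for Banach spaces. Applied to overlapping masks, these results give integral covers and lose a factor of order $\log K$ for $K$ factors.

Scalar spectral gaps do not transfer automatically to nonlinear targets. Wang (2000) and Izeki & Nayatani (2005) obtain a transfer to Hadamard spaces under restrictions on the tangent cones, and Kondo (2012) shows that it fails without restrictions. We use the tangent-cone reduction from this literature but restrict no singularities. For Banach targets, the usual transfer requires a uniform embedding of the unit sphere into Hilbert space (Ozawa, 2004). Such an embedding can fail to exist even for a superreflexive space (arXiv:2612.22918).

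Ollivier (2009) bounds the scalar spectral gap by coarse Ricci curvature. Kokubo & Kuwae use that curvature to bound the spectral radius of barycentric averaging. For a nonlinear operator, this asymptotic rate does not by itself give a sharp one-step inequality. The idea of applying Lipschitz contraction at an extremizer appears for entropy in Caputo et al. (2025) and Caputo & Salez (2024). Our additional step is an estimate that forces metric-valued near-extremizers to be approximate eigenfunctions.

The Banach argument uses the expanders of Lafforgue (2009); see also Mendel & Naor (2014). Labeling percolation clusters independently is a familiar device from the Edwards–Sokal coupling (Edwards & Sokal, 1988). To our knowledge, its use to derive block inequalities from an expander is new, as are the sufficiency statements in both classifications.

## 3 Output geometry and the protected error

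Let $C$ have law $Q=\bigotimes_{i=1}^K Q_i$. Partition $[K]$ into allowed factors $D$ and a nonempty set $I$ of forbidden factors. A finite family of tested masks $T_a\subseteq I$ covers $I$. For $T\subseteq I$, obtain $C^T$ from $C$ by independently resampling the coordinates in $T$.

The protected output is a measurable map $F$ into a complete separable metric space $(X,d)$, with finite $p$-th moment for a fixed $p\in[1,2]$. Define

$$\mathcal R_T=\inf_\psi \mathbb E\, d\big(F(C),\psi(C_{-T})\big)^p,\qquad e_T=\tfrac12\mathbb E\, d\big(F(C),F(C^T)\big)^p. \tag{1}$$

The leakage is $\mathcal R=\mathcal R_I$, and $e_{T_a}$ is the measured half-energy of action $a$. For $X=\mathbb R$ and $p=2$, these are the quantities of Anonymous (2027). In general,

$$\mathcal R_T\le 2e_T,\qquad e_U\le 2^{p-1}\mathcal R_T\le 2^p e_T\quad(U\subseteq T). \tag{2}$$

For the first bound, fix the resampled values at a choice no worse than average. For the second, apply the triangle inequality through $\psi(C_{-T})$, which a refresh of $U$ leaves unchanged.

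Given finite bounds $u_a\ge e_{T_a}$, the fractional certificate is

$$\begin{aligned}\mathcal C(u)&=\min_{y\ge0}\Big\{\sum_a y_au_a:\ \sum_{a:\,i\in T_a}y_a\ge1\ \text{ for all } i\in I\Big\}\\&=\max_{x\ge0}\Big\{\sum_{i\in I}x_i:\ \sum_{i\in T_a}x_i\le u_a\ \text{ for all } a\Big\}.\end{aligned} \tag{3}$$

A feasible $y$ is a *fractional cover*. Let $\mathcal J(u)$ be the same minimum restricted to $y_a\in\{0,1\}$. The *certificate constant* $A_p(X)$ is the least $A\in[0,\infty]$ such that

$$\mathcal R\le A\,\mathcal C(u) \tag{4}$$

for every $K$, $Q$, $D$, mask family, output $F$, and valid $u$.

**Proposition 1 (Envelope for unrestricted metrics).** *For $p=1$, every metric output satisfies $\mathcal R\le2\mathcal J(u)$. Conversely, fix $p\in[1,2]$, the masks, $u\ge0$, and $\varepsilon>0$. There are a product law and an output in a finite metric space with $e_{T_a}\le u_a$ for all $a$ and $\mathcal R\ge2(1-\varepsilon)\mathcal J(u)$.*

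A standard set-cover example shows the size of the gap. Take

$$I=\mathbb F_2^m\setminus\{0\},\qquad T_a=\{i\in I:\langle a,i\rangle=1\},\quad a\in\mathbb F_2^m\setminus\{0\}. \tag{5}$$

The weights $y_a=2^{1-m}$ form a fractional cover of total weight less than two. A set of actions covers $I$ only if it spans $\mathbb F_2^m$, so an integral cover needs $m=\log_2(|I|+1)$ actions.

## 4 From Euclidean loss to a classification of certificates

### 4.1 The exact envelope and nonpositive curvature

A *Hadamard space* is a complete geodesic space in which the midpoint $w$ of any $x,x'$ satisfies

$$d(z,w)^2\le\tfrac12d(z,x)^2+\tfrac12d(z,x')^2-\tfrac14d(x,x')^2\qquad\text{for all }z.$$

Examples include Hilbert spaces, hyperbolic spaces, complete metric trees, and positive definite matrices with the affine-invariant metric.

**Theorem 2 (Exact certificates characterize Hadamard spaces).** *Let $p=2$, and let $X$ have at least two points. Then $A_2(X)=1$ if and only if $X$ is Hadamard; otherwise $A_2(X)>1$. In a Hadamard space, every fractional cover satisfies*

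$$\mathcal R\le\sum_a y_a\mathcal R_{T_a}\le\sum_a y_ae_{T_a}. \tag{6}$$

*If the Hadamard space is unbounded and the $Q_i$ are nondegenerate, then for every $u\ge0$,*

$$\max\{\mathcal R(F):\ e_{T_a}(F)\le u_a\ \text{for all }a\}=\mathcal C(u). \tag{7}$$

The constant is independent of the dimension, curvature scale, and singularities of $X$. Apply LP duality to the first inequality in (6), with every subset of $I$ as a mask. This gives numbers $x_i\ge0$ such that

$$\sum_{i\in I}x_i=\mathcal R,\qquad \sum_{i\in T}x_i\le\mathcal R_T\le e_T\quad\text{for all }T\subseteq I.$$

Thus the leakage of a Hadamard-valued encoder can be distributed among individual factors, consistently with all interventions at once, although no interaction decomposition is available.

### 4.2 Dependent factors and general interventions

Theorem 2 follows from a statement that needs no product structure. For a random point $\xi$ of $X$, write $\operatorname{Var}\xi=\inf_z\mathbb E\,d(\xi,z)^2$. Let $W_1$ denote the transportation distance. We describe an intervention by the information $Z$ that it retains about the state.

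**Theorem 3 (Contraction implies a sharp nonlinear variance bound).** *Let $C$ have full support on a finite metric space $(\Omega,\rho)$. Let $Z$ be finitely valued, and let $Q_z$ be the law of $C$ given $Z=z$. Fix $\kappa\in(0,1]$. Suppose that for all $c,c'\in\Omega$, the laws of $Z$ given $C=c$ and given $C=c'$ admit a coupling $(Z_c,Z_{c'})$ with*

$$\mathbb E\,W_1(Q_{Z_c},Q_{Z_{c'}})\le(1-\kappa)\rho(c,c'). \tag{8}$$

*Then every map $F$ from $\Omega$ into any Hadamard space satisfies*

$$\kappa\operatorname{Var}F(C)\le\mathbb E\operatorname{Var}\big(F(C)\mid Z\big). \tag{9}$$

*In particular, let $(C,C')$ be one stationary step of a reversible kernel $P$ on $\Omega$ with $W_1(P(c,\cdot),P(c',\cdot))\le(1-\kappa)\rho(c,c')$ for all $c,c'$. Then*

$$\kappa\operatorname{Var}F(C)\le\tfrac12\mathbb E\,d\big(F(C),F(C')\big)^2. \tag{10}$$

Equation (10) has the same constant as Ollivier's scalar bound. Whenever that scalar bound is attained, no Hadamard target is worse than the real line.

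The proof minimizes the ratio in (9) over all Hadamard targets simultaneously. In a tangent cone, it averages a near-minimizer given $Z$, averages back given $C$, and rescales. Any appreciable displacement under this operation would produce a smaller ratio. The operation must therefore nearly fix the function, and the Lipschitz contraction supplied by (8) bounds the ratio from below.

As an application, let $Q$ be a dependent law with full support on a finite product space. Let $b_{ik}$ be the largest total-variation change in the conditional law of factor $i$, given all other factors, caused by changing factor $k\ne i$. Suppose that $\alpha=\max_k\sum_{i\ne k}b_{ik}<1$. Maximal coupling of single-site conditional updates gives $\kappa=(1-\alpha)/K$ for adjacent states in the Hamming metric, and the triangle inequality extends this to all pairs. Hence

$$\operatorname{Var}F(C)\le\frac1{1-\alpha}\sum_i e_{\{i\}},$$

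where the energies now use conditional resampling.

### 4.3 Normed outputs

A Banach space has *type $p$*, with constant $\tau$, if

$$\mathbb E\Big\|\sum_k\varepsilon_kx_k\Big\|^p\le\tau^p\sum_k\|x_k\|^p$$

for all finite families $(x_k)$ and independent uniform signs $\varepsilon_k$. For $1\le r<\infty$, both $L_r$ and the Schatten class $S_r$ have type $\min\{r,2\}$.

**Theorem 4 (Dimension-free certificates characterize type).** *Let $X$ be a nonzero separable Banach space and let $1<p\le2$. Then $A_p(X)<\infty$ if and only if $X$ has type $p$. In that case, for atomless factor laws and every $u\ge0$,*

$$\mathcal C(u)\le\sup\{\mathcal R(F):\ e_{T_a}(F)\le u_a\ \text{for all }a\}\le A_p(X)\,\mathcal C(u).$$

*If $X$ has any type greater than one, then also $A_1(X)<\infty$.*

The definition of type tests only linear encoders, binary factors, and singleton masks. The theorem shows that this special case controls all nonlinear encoders and all overlapping designs.

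The proof passes through two metric properties. A space has *Enflo type $p$* with constant $E$ if every $h:\{-1,1\}^n\to X$, for every $n$, satisfies

$$\mathbb E\,d\big(h(\varepsilon),h(-\varepsilon)\big)^p\le E^p\sum_{k=1}^n\mathbb E\,d\big(h(\varepsilon),h(\varepsilon^{(k)})\big)^p, \tag{11}$$

where $\varepsilon^{(k)}$ has its $k$-th sign reversed. It *admits $(\Delta,\gamma,p)$-expanders* if there are arbitrarily large $\Delta$-regular multigraphs such that every map $g$ from the vertices into $X$ satisfies

$$\mathbb E_{v,w}\,d\big(g(v),g(w)\big)^p\le\gamma\,\mathbb E_{v\sim w}\,d\big(g(v),g(w)\big)^p. \tag{12}$$

The left average is over independent uniform vertices, and the right average is over a uniform directed edge.

**Theorem 5 (One expander family controls every design).** *If a metric space $X$ has Enflo type $p$ with constant $E$ and admits $(\Delta,\gamma,p)$-expanders, then*

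$$A_p(X)\le2^{2p+1}E^p\gamma\log(2\Delta).$$

We place an independent random union of masks on each edge of the expander. For a fixed factor, the edges that do not refresh it form a subcritical percolation, and we give each cluster an independent value of that factor. Adjacent vertices then differ only inside their edge's mask, while two typical vertices have independent forbidden factors. The graph size tends to infinity with $K$ fixed, which removes the dependence on $K$.

### 4.4 Geometries without a certificate

A family of metric spaces *embeds coarsely* into $X$ if its members admit maps that send distance $t$ into $[\omega_-(t),\omega_+(t)]$, for common finite nondecreasing functions $\omega_\pm$ with $\omega_-(t)\to\infty$.

**Corollary 6 (A common obstruction).** *There is an explicit sequence of finite metric spaces that does not embed coarsely into any $X$ with $A_p(X)<\infty$ for some $p\in[1,2]$.*

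Combined with Theorem 2, this gives a different proof of the theorem of Eskenazis et al. (2019) that Hadamard spaces are not coarsely universal, which answered a question of Gromov.

The corollary also identifies two failures. The square root of every finite metric embeds, up to scale and with distortion arbitrarily close to one, into the quadratic Wasserstein space over $\mathbb R^3$ (Andoni et al., 2018). That space therefore has $A_p=\infty$ for every $p\in[1,2]$. Likewise, some Banach space of finite cotype is coarsely universal for separable metric spaces (arXiv:2612.09743). Finite cotype thus cannot replace nontrivial type in the last assertion of Theorem 4.

## 5 Finite-sample validation

The validation scheme of Anonymous (2027) carries over. Fix $F$ before sampling. For each of $N$ tested actions, draw $n_a\ge2$ independent copies of $Y_a=\frac12d(F(C),F(C^{T_a}))^p$, and assume a known bound $Y_a\le M_a$. With sample mean $\bar Y_a$ and unbiased sample variance $\widehat v_a$, set

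$$U_a=\bar Y_a+\sqrt{\frac{2\widehat v_a\log(2N/\delta)}{n_a}}+\frac{7M_a\log(2N/\delta)}{3(n_a-1)}.$$

**Corollary 7 (Validation in the output metric).** *If $A_p(X)<\infty$, then $\mathcal R\le A_p(X)\mathcal C(U)$ with probability at least $1-\delta$. For squared distance in a Hadamard space, the multiplier is one.*

The empirical Bernstein inequality (Maurer & Pontil, 2009) gives $e_{T_a}\le U_a$ with failure probability at most $\delta/N$. A union bound and (4) finish the proof. The procedure needs only distances between paired outputs. Barycenters, tangent cones, and expanders are never computed.

## 6 Discussion and conclusion

Whether overlapping interventions can be combined with fractional weights depends on the output geometry. Nonpositive curvature is the exact condition for preserving the Euclidean certificate. For normed outputs and $1<p\le2$, type $p$ is the exact condition for preserving it up to a constant.

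Several questions remain open here. We do not characterize the endpoint $p=1$. The constant in Theorem 4 includes an expander constant, and we do not know whether it is comparable to $\tau^p$. Theorem 3 is proved for finite state spaces, although its product-law consequence holds for arbitrary factor spaces. Finally, the spaces in Corollary 6 have unbounded degrees, so they do not answer the bounded-geometry question of Eskenazis et al. (2019, Question 9).

## REFERENCES

A. Andoni, A. Naor, and O. Neiman. Snowflake universality of Wasserstein spaces. *Annales scientifiques de l'ENS*, 51, 2018.

Anonymous. What intervention loss certifies: Sharp bounds for factor separation. Submission to ICLR, 2027.

arXiv:2612.09743. A coarsely and uniformly universal Banach space with finite cotype. Preprint, 2026.

arXiv:2612.22918. A super-reflexive Banach space whose unit sphere does not uniformly embed into Hilbert space. Preprint, 2026.

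M. Bridson and A. Haefliger. *Metric Spaces of Non-Positive Curvature*. Springer, 1999.

P. Caputo, F. Münch, and J. Salez. Entropy and curvature: Beyond the Peres–Tetali conjecture. *Transactions of the AMS*, 2025.

P. Caputo and D. Parisi. Block factorization of the relative entropy via spatial mixing. *Communications in Mathematical Physics*, 388, 2021.

P. Caputo and J. Salez. Entropy factorization via curvature. arXiv:2407.13457, 2024.

T. de Laat and M. de la Salle. Banach space actions and $L^2$-spectral gap. *Analysis & PDE*, 14, 2021.

R. Edwards and A. Sokal. Generalization of the Fortuin–Kasteleyn–Swendsen–Wang representation and Monte Carlo algorithm. *Physical Review D*, 38, 1988.

B. Efron and C. Stein. The jackknife estimate of variance. *Annals of Statistics*, 9, 1981.

A. Eskenazis, M. Mendel, and A. Naor. Nonpositive curvature is not coarsely universal. *Inventiones Mathematicae*, 217, 2019.

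P. Ivanisvili, R. van Handel, and A. Volberg. Rademacher type and Enflo type coincide. *Annals of Mathematics*, 192, 2020.

H. Izeki and S. Nayatani. Combinatorial harmonic maps and discrete-group actions on Hadamard spaces. *Geometriae Dedicata*, 114, 2005.

E. Kokubo and K. Kuwae. On spectral bounds for symmetric Markov chains with coarse Ricci curvatures. Preprint.

T. Kondo. CAT(0) spaces and expanders. *Mathematische Zeitschrift*, 271, 2012.

V. Lafforgue. Propriété (T) renforcée banachique et transformation de Fourier rapide. *Journal of Topology and Analysis*, 1, 2009.

J. Matoušek. On embedding expanders into $\ell_p$ spaces. *Israel Journal of Mathematics*, 102, 1997.

A. Maurer and M. Pontil. Empirical Bernstein bounds and sample variance penalization. In *COLT*, 2009.

M. Mendel and A. Naor. Nonlinear spectral calculus and super-expanders. *Publications mathématiques de l'IHÉS*, 119, 2014.

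Y. Ollivier. Ricci curvature of Markov chains on metric spaces. *Journal of Functional Analysis*, 256, 2009.

N. Ozawa. A note on non-amenability of $B(\ell_p)$ for $p=1,2$. *International Journal of Mathematics*, 15, 2004.

K.-T. Sturm. Probability measures on metric spaces of nonpositive curvature. *Contemporary Mathematics*, 338, 2003.

M.-T. Wang. Generalized harmonic maps and representations of discrete groups. *Communications in Analysis and Geometry*, 8, 2000.

## A COMPLETE PROOFS

### A.1 Unrestricted metrics

*Proof of Proposition 1.* Refreshing $S$ and then $T$ has the law of refreshing $S\cup T$, and each refresh preserves $Q$. For $p=1$, the triangle inequality therefore gives $e_{S\cup T}\le e_S+e_T$. Hence $\mathcal R\le2e_I\le2\mathcal J(u)$.

For the converse, let the factors be uniform on $[L]$. For $c,c'\in[L]^I$, let $\sigma(c,c')$ be twice the least total $u$-cost of a set of masks covering $\{i:c_i\ne c_i'\}$. Taking unions of covers shows that $\sigma$ is a pseudometric. Let $X$ be its metric quotient with distance $\sigma^{1/p}$, and let $F(C)$ be the class of $C_I$.

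A refresh of $T_a$ moves the state by $\sigma$-distance at most $2u_a$, so $e_{T_a}\le u_a$. For any fixed $z\in[L]^I$, the state $C_I$ differs from $z$ in every coordinate with probability at least $1-K/L$. Since $C_I$ is independent of $C_D$, we obtain $\mathcal R\ge2(1-K/L)\mathcal J(u)$. Choose $L\ge K/\varepsilon$. □

### A.2 Barycenters and tangent cones

We use three standard facts about a Hadamard space $X$.

**(H1)** A finitely valued random point $\xi$ has a unique minimizer $b(\xi)$ of $z\mapsto\mathbb E\,d(z,\xi)^2$, called its barycenter. For all $z$,

$$\mathbb E\,d(z,\xi)^2\ge d(z,b(\xi))^2+\operatorname{Var}\xi$$

(Sturm, 2003, Propositions 4.3 and 4.4).

**(H2)** Under any coupling, $d(b(\xi),b(\xi'))\le\mathbb E\,d(\xi,\xi')$ (Sturm, 2003, Theorem 6.3).

**(H3)** The completed tangent cone $\mathcal T$ at a point $b\in X$ is a Hadamard space. Write $|x|$ for the distance to its apex, and put $\langle x,x'\rangle=|x||x'|\cos\angle(x,x')$. For $s,t\ge0$,

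$$d(sx,tx')^2=s^2|x|^2+t^2|x'|^2-2st\langle x,x'\rangle. \tag{13}$$

The map $\log_b:X\to\mathcal T$ is 1-Lipschitz and satisfies $|\log_bx|=d(b,x)$. Nonnegative multiples of points in its image are dense in $\mathcal T$. If $(\sigma_t)_{t\in[0,1]}$ is the geodesic from $b$ to $z$, then, as $t\downarrow0$,

$$d(\sigma_t,x)^2=d(b,x)^2-2t\langle\log_bz,\log_bx\rangle+o(t) \tag{14}$$

(Bridson & Haefliger, 1999, Chapter II.1, Corollary II.3.6, and Theorem II.3.19).

The pairing is positively homogeneous in each variable. The following known properties substitute for bilinearity; compare Izeki & Nayatani (2005).

**Lemma 8.** *For $x\in\mathcal T$, the function $\langle x,\cdot\rangle$ is $|x|$-Lipschitz. If $\xi$ is a finitely valued random point of $\mathcal T$ with barycenter $w$, then*

$$\mathbb E\langle w,\xi\rangle=|w|^2,\qquad \mathbb E\langle z,\xi\rangle\le\langle z,w\rangle\quad(z\in\mathcal T). \tag{15}$$

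*Proof.* For $|x|=1$, Equation (13) gives $\langle x,z\rangle=\lim_{t\to\infty}(t-d(tx,z))$, a limit of 1-Lipschitz functions of $z$. Homogeneity gives the first claim.

The quadratic $t\mapsto\mathbb E\,d(tw,\xi)^2$ is minimized at $t=1$, which gives the equality in (15). Using that equality,

$$\mathbb E\,d(z,\xi)^2-\operatorname{Var}\xi=|z|^2+|w|^2-2\mathbb E\langle z,\xi\rangle.$$

By (H1), the left side is at least $|z|^2+|w|^2-2\langle z,w\rangle$. □

### A.3 The nonlinear variance bound

*Proof of Theorem 3.* We may assume $|\Omega|\ge2$. Write

$$V(F)=\operatorname{Var}F(C),\qquad \Phi(F)=\mathbb E\operatorname{Var}(F(C)\mid Z)=\min_\psi\mathbb E\,d(F(C),\psi(Z))^2.$$

Suppose that we reveal an independent fair coin, together with $Z$ on heads and $C$ on tails. This halves $\Phi$ and gives (8) with $\kappa/2$. It therefore suffices to prove (9) for $\kappa\le1/2$.

Keep the law of $(C,Z)$ fixed. Let $\lambda\ge0$ be the infimum of $\Phi(F)/V(F)$ over all Hadamard targets and all nonconstant $F$. Suppose, for a contradiction, that $\lambda<\kappa$.

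**Step 1: move a near-minimizer to a cone.** Choose $F$ whose ratio is less than $\kappa$ and arbitrarily close to $\lambda$. Let $b$ be the barycenter of $F(C)$, and define

$$f=V(F)^{-1/2}\log_b F:\ \Omega\to\mathcal T.$$

Then $\mathbb E|f(C)|^2=1$. The minimality of $b$ and (14), extended by homogeneity and density, give

$$\mathbb E\langle f(C),z\rangle\le0\qquad(z\in\mathcal T). \tag{16}$$

By (13), it follows that $V(f)=1$. Since $\log_b$ is 1-Lipschitz, the number $\mu=\Phi(f)$ satisfies

$$\lambda\le\mu\le\Phi(F)/V(F)<\kappa.$$

**Step 2: average twice and rescale.** Let $m(z)$ be the barycenter of $f(C)$ given $Z=z$. Let $h(c)$ be the barycenter of $m(Z)$ given $C=c$. Put

$$g=\frac{h}{1-\mu},\qquad r=\mathbb E|g(C)|^2.$$

In the expectations below, $f,g,h$ are evaluated at $C$, and $m$ is evaluated at $Z$.

Lemma 8, applied conditionally on $Z$, gives $\mathbb E\langle f,m\rangle=\mathbb E|m|^2$. Expanding $\mu=\mathbb E\,d(f,m)^2$ then yields

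$$\mathbb E\langle f,m\rangle=\mathbb E|m|^2=1-\mu. \tag{17}$$

Applied conditionally on $C$, the lemma gives $\mathbb E\langle h,m\rangle=\mathbb E|h|^2$ and $\mathbb E\langle f,h\rangle\ge\mathbb E\langle f,m\rangle$. Consequently,

$$\mathbb E\langle g,m\rangle=(1-\mu)r,\qquad \mathbb E\langle f,g\rangle\ge1,\qquad \mathbb E\,d(f,g)^2\le r-1. \tag{18}$$

**Step 3: near-minimality forces $g$ to be close to $f$.** For any $z\in\mathcal T$, Equations (16) and (18), Lemma 8, and the Cauchy–Schwarz inequality give

$$1\le\mathbb E\big[\langle f,g\rangle-\langle f,z\rangle\big]\le\mathbb E\big[|f|\,d(g,z)\big]\le\big(\mathbb E\,d(g,z)^2\big)^{1/2}.$$

Thus $V(g)\ge1$. Since $\mathcal T$ is Hadamard, the definition of $\lambda$ gives $\Phi(g)\ge\lambda$.

On the other hand, $r\,m(Z)$ is an admissible predictor in the definition of $\Phi(g)$. By (13), (17), and (18),

$$\begin{aligned}\Phi(g)&\le\mathbb E\,d(g,rm)^2=r+r^2(1-\mu)-2r^2(1-\mu)\\&=\mu-(1-2\mu)(r-1)-(1-\mu)(r-1)^2.\end{aligned}$$

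Because $\mu<1/2$, these two bounds and (18) imply

$$\mathbb E\,d(f,g)^2\le r-1\le\frac{\mu-\lambda}{1-2\mu}. \tag{19}$$

**Step 4: contraction forces $g$ to differ from $f$.** Let $\operatorname{Lip}$ denote the Lipschitz constant with respect to $\rho$. Two applications of (H2), followed by (8), give

$$\begin{aligned}d(h(c),h(c'))&\le\mathbb E\,d\big(m(Z_c),m(Z_{c'})\big)\\&\le\operatorname{Lip}(f)\,\mathbb E\,W_1(Q_{Z_c},Q_{Z_{c'}})\\&\le(1-\kappa)\operatorname{Lip}(f)\,\rho(c,c').\end{aligned}$$

Dilation scales distances in the cone, so $\operatorname{Lip}(g)\le\frac{1-\kappa}{1-\mu}\operatorname{Lip}(f)$. Also, $V(f)=1$ implies $\operatorname{Lip}(f)\ge1/\operatorname{diam}\Omega$. Therefore

$$\operatorname{Lip}(f)-\operatorname{Lip}(g)\ge\frac{\kappa-\mu}{1-\mu}\operatorname{Lip}(f)\ge\frac{\kappa-\mu}{\operatorname{diam}\Omega}. \tag{20}$$

Let $\rho_0$ be the least positive distance in $\Omega$, and let $q_0=\min_c\Pr(C=c)>0$. The triangle inequality and (19) give

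$$\operatorname{Lip}(f)-\operatorname{Lip}(g)\le\frac2{\rho_0}\max_c d(f(c),g(c))\le\frac{2}{\rho_0\sqrt{q_0}}\sqrt{\frac{\mu-\lambda}{1-2\mu}}. \tag{21}$$

Now let the ratio of $F$ tend to $\lambda$, so that $\mu\to\lambda<1/2$. The right side of (21) tends to zero, while that of (20) has a positive limit. This contradiction proves (9).

**Reversible kernels.** Let $Z$ be the unordered pair $\{C,C'\}$. Reversibility gives $Q_{\{c,c'\}}=\frac12(\delta_c+\delta_{c'})$. Couple the next states $Y\sim P(c,\cdot)$ and $Y'\sim P(c',\cdot)$ optimally. Then

$$\mathbb E\,W_1\big(Q_{\{c,Y\}},Q_{\{c',Y'\}}\big)\le\tfrac12\rho(c,c')+\tfrac12\mathbb E\rho(Y,Y')\le\big(1-\tfrac\kappa2\big)\rho(c,c').$$

The barycenter of two equally weighted points is their midpoint, so $\Phi(F)=\frac14\mathbb E\,d(F(C),F(C'))^2$. Equation (9), with $\kappa/2$ in place of $\kappa$, gives (10). □

### A.4 The Hadamard classification

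*Proof of Theorem 2.* Suppose that $X$ is Hadamard. We first reduce (6) to finite factor spaces.

Every square-integrable output is an $L^2$ limit of finitely valued maps. Approximating their level sets by finite unions of rectangles, we may take these maps to be constant on the cells of a product of finite partitions. Both $\mathcal R_T^{1/2}$ and $e_T^{1/2}$ are continuous in $L^2$, by Minkowski's inequality. For a map that is constant on cells, the conditional law of the output given $C_{-T}$ depends only on the cell of $C_{-T}$. The quantities in (1) thus equal those of the finite model, after null cells are discarded.

In the finite model, condition on $C_D$ and give the forbidden coordinates the Hamming metric. Put $s=\sum_ay_a\ge1$. Choose an independent action $A$ with probabilities $y_a/s$, and let $Z=(A,C_{I\setminus T_A})$.

Couple two states using the same action and the same resampled values. Each disagreement is removed with probability at least $1/s$, so (8) holds with $\kappa=1/s$. Apply Theorem 3, multiply by $s$, and average over $C_D$. This gives $\mathcal R\le\sum_ay_a\mathcal R_{T_a}$.

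Averaging (H1) over an independent copy $z=\xi'$ of $\xi$ gives $\operatorname{Var}\xi\le\frac12\mathbb E\,d(\xi,\xi')^2$. Applied conditionally on $C_{-T}$, this yields $\mathcal R_T\le e_T$ and completes (6). Hence $A_2(X)\le1$. A single forbidden factor selecting two distinct points with equal probability has $\mathcal R=e_I>0$, so $A_2(X)=1$.

For (7), we place the additive construction of Anonymous (2027) on a geodesic. Choose an optimal packing vector $x$ in (3), and bounded centered functions $g_i(C_i)$ of variance one. The function $\sum_{i\in I}\sqrt{x_i}\,g_i(C_i)$ takes values in a bounded interval. Since $X$ is unbounded, this interval is isometric to a geodesic segment in $X$. The resulting output has $e_{T_a}=\sum_{i\in T_a}x_i\le u_a$. Nearest-point projection onto the segment is 1-Lipschitz (Bridson & Haefliger, 1999, Proposition II.2.4), so predictors outside it give no improvement. The leakage is therefore $\sum_ix_i=\mathcal C(u)$.

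Conversely, suppose that $A_2(X)\le1$. Taking a single forbidden factor shows that

$$\operatorname{Var}\xi\le\tfrac12\mathbb E\,d(\xi,\xi')^2$$

for every square-integrable random point $\xi$ and independent copy $\xi'$. A complete metric space with this property is Hadamard (Sturm, 2003, Theorem 4.9). □

### A.5 Transfer from an expander

*Proof of Theorem 5.* Fix a fractional cover $y$, and put $k=\log(2\Delta)$. Select each action independently with probability $\min\{1,ky_a\}$. Let $B$ be the selected set and let $S=\bigcup_{a\in B}T_a$.

For each $i\in I$, either some action containing $i$ is selected surely, or $\Pr(i\notin S)\le\exp(-k\sum_{a:i\in T_a}y_a)$. In both cases,

$$\Pr(i\notin S)\le\frac1{2\Delta}. \tag{22}$$

**Step 1: the energy of the random union.** Condition on $B$. Partition $S$ into disjoint, possibly empty, sets $T_a'\subseteq T_a$ indexed by $a\in B$. Let $C,C'$ be independent with law $Q$. For $\varepsilon\in\{-1,1\}^B$, let $H(\varepsilon)$ agree with $C'$ on each $T_a'$ with $\varepsilon_a=-1$, and with $C$ elsewhere.

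For fixed $\varepsilon$, the pair $(H(\varepsilon),H(-\varepsilon))$ has the law of $(C,C^S)$. The pair $(H(\varepsilon),H(\varepsilon^{(a)}))$ has the law of $(C,C^{T_a'})$. Apply (11) to $F\circ H$, average over $C,C'$, and use (2):

$$e_S\le E^p\sum_{a\in B}e_{T_a'}\le2^pE^p\sum_{a\in B}u_a.$$

Averaging over $B$ gives

$$\mathbb E\,e_S\le2^pE^pk\sum_ay_au_a. \tag{23}$$

**Step 2: a random map from the expander.** Take a graph satisfying (12), with $n$ vertices. Give each undirected edge $\ell$ an independent copy $S_\ell$ of $S$. Call $\ell$ *$i$-open* if $i\notin S_\ell$.

Conditionally on these masks, give each connected component of the $i$-open subgraph a label drawn from $Q_i$, independently over components and over $i\in I$. Define $C(v)_i$ to be the label of the $i$-component containing $v$. For the allowed factors, use one independent draw from $\bigotimes_{i\in D}Q_i$, common to all vertices.

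Let $U(v,w)$ be the set of $i\in I$ for which $v$ and $w$ lie in different $i$-components. Given the masks, $(C(v),C(w))$ has the law of $(C,C^{U(v,w)})$. Hence

$$\mathbb E\big[d\big(F(C(v)),F(C(w))\big)^p\mid(S_\ell)_\ell\big]=2e_{U(v,w)}. \tag{24}$$

If $\ell$ joins $v$ and $w$, then $U(v,w)\subseteq S_\ell$. Equation (2) gives $e_{U(v,w)}\le2^pe_{S_\ell}$.

**Step 3: typical vertices are separated in every factor.** Fix $i\in I$. Distinct edges are $i$-open independently, each with probability at most $1/(2\Delta)$ by (22). At most $\Delta^t$ self-avoiding paths of length $t$ start at any vertex. The expected size of its $i$-component is therefore at most $\sum_{t\ge0}2^{-t}=2$.

For independent uniform vertices $v,w$, a union bound over $i$ now gives $\Pr(U(v,w)\ne I)\le2K/n$. This step needs no independence between the percolations of different factors.

Apply (12) to $v\mapsto F(C(v))$ and take expectations. By (24),

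$$\Big(1-\frac{2K}n\Big)e_I\le2^p\gamma\,\mathbb E\,e_S.$$

Let $n\to\infty$, and combine the result with (2) and (23):

$$\mathcal R\le2e_I\le2^{2p+1}E^p\gamma\log(2\Delta)\sum_ay_au_a.$$

Minimizing over $y$ proves the theorem. □

### A.6 The Banach classification

We use two published theorems.

**(B1)** A Banach space of type $p\in[1,2]$ with constant $\tau$ has Enflo type $p$ with constant at most $\pi\tau/\sqrt2$ (Ivanisvili et al., 2020, Theorem 1.1).

**(B2)** Every Banach space of type greater than one admits $(\Delta,\gamma,2)$-expanders for some finite $\Delta$ and $\gamma$ (Lafforgue, 2009; see also Mendel & Naor, 2014, Remark 4.4).

The next lemma is a known form of the extrapolation argument of Matoušek (1997); see de Laat & de la Salle (2021). We include a proof of the case that we need.

**Lemma 9.** *If a graph satisfies (12) in a Banach space with exponent $2$ and constant $\gamma$, then it satisfies (12) with every exponent $p\in[1,2]$ and constant $72\gamma$.*

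*Proof.* Assume $p<2$, and put $\theta=p/2\in[1/2,1)$. Define $M(x)=\|x\|^{\theta-1}x$, with $M(0)=0$. Suppose that $s=\|x\|\ge t=\|x'\|$ and $s>0$. Concavity of $t\mapsto t^\theta$ gives

$$\big\|M(x)-M(x')-s^{\theta-1}(x-x')\big\|=t^\theta-ts^{\theta-1}\le(1-\theta)s^{\theta-1}(s-t).$$

Since $s-t\le\|x-x'\|\le2s$, it follows that

$$\|M(x)-M(x')\|\le3\|x-x'\|^\theta,\qquad \|x-x'\|\le2s^{1-\theta}\|M(x)-M(x')\|. \tag{25}$$

For a map $g$ on the vertices, put $G=\mathbb E_{v,w}\|g(v)-g(w)\|^p$ and $L=\mathbb E_{v\sim w}\|g(v)-g(w)\|^p$. Translating by a suitable value of $g$, we may assume that $\mathbb E_v\|g(v)\|^p\le G$. Then $\mathbb E_{v,w}\max\{\|g(v)\|,\|g(w)\|\}^p\le2G$.

Hölder's inequality, Equation (25), and the hypothesis applied to $M\circ g$ give

$$G\le2^p\Big(\mathbb E_{v,w}\|M(g(v))-M(g(w))\|^2\Big)^\theta(2G)^{1-\theta}\le2^p(9\gamma L)^\theta(2G)^{1-\theta}.$$

Thus $G\le2^{(1+\theta)/\theta}\,9\gamma L\le72\gamma L$. □

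*Proof of Theorem 4.* If $X$ has type $p>1$, then (B1), (B2), and Lemma 9 verify the hypotheses of Theorem 5. Hence $A_p(X)<\infty$. Every metric space has Enflo type 1 with constant one, by the triangle inequality. The same argument therefore gives $A_1(X)<\infty$.

Conversely, suppose that $A_p(X)<\infty$. Let all factors be forbidden uniform signs, use singleton masks, and take $F=\sum_i\varepsilon_ix_i$. Symmetry and convexity give $\mathcal R=\mathbb E\|F\|^p$, while $e_{\{i\}}=2^{p-2}\|x_i\|^p$. Equation (4) becomes

$$\mathbb E\Big\|\sum_i\varepsilon_ix_i\Big\|^p\le2^{p-2}A_p(X)\sum_i\|x_i\|^p,$$

so $X$ has type $p$.

It remains to prove the lower bound on the envelope. By the Hahn–Banach theorem, a line in $X$ is the range of a norm-one projection. It thus suffices to construct real outputs.

Let $x$ be an optimal packing vector. For $\eta\in(0,1)$, choose indicators $\xi_i=\xi_i(C_i)$ with mean $\eta$, and put $F_\eta=\sum_{i\in I}(x_i/\eta)^{1/p}\xi_i$. The increments of the $\xi_i$ under a refresh are independent and symmetric. Since $\mathbb R$ has type $p$ with constant one,

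$$e_{T_a}(F_\eta)\le(1-\eta)\sum_{i\in T_a}x_i\le u_a.$$

Keeping only the events on which at most one indicator is nonzero gives

$$\mathcal R(F_\eta)\ge(1-\eta)^K\inf_{z\in\mathbb R}\Big(|z|^p+\sum_{i\in I}\big|x_i^{1/p}-\eta^{1/p}z\big|^p\Big).$$

Comparison with $z=0$ restricts the infimum to $|z|^p\le\sum_ix_i$. On that set the expression converges uniformly to $|z|^p+\sum_ix_i$ as $\eta\to0$. Hence $\liminf_{\eta\to0}\mathcal R(F_\eta)\ge\sum_ix_i=\mathcal C(u)$. □

### A.7 The coarse obstruction

*Proof of Corollary 6.* Use the masks in (5), and let $\Omega_m=[2|I|]^I$ carry the uniform law. Define the distance between two states to be the least number of masks covering their disagreement set. A single action moves a state by at most one. Two independent states differ in every coordinate with probability at least $1/2$, and are then at distance $m$.

Suppose that maps $F_m:\Omega_m\to X$ have common moduli $\omega_\pm$. Then $e_I\ge\omega_-(m)^p/4$ and $e_{T_a}\le\omega_+(1)^p/2$. The fractional cover has total weight less than two, so (2) and (4) give

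$$\tfrac14\omega_-(m)^p\le e_I\le2^{p-1}\mathcal R\le2^{p-1}A_p(X)\,\omega_+(1)^p.$$

If $A_p(X)<\infty$, this contradicts $\omega_-(m)\to\infty$. □
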